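# OPTIMAL CAPACITY TERM IN VAPNIK–CHERVONENKIS BOUNDS WITH EXACT RATE: UNBOUNDED FUNCTIONS AND MARKOV SAMPLES

Claude

*Autonomous unpublished manuscript*

# TERME DE CAPACITÉ OPTIMAL DANS LES BORNES DE VAPNIK–CHERVONENKIS À VITESSE EXACTE : FONCTIONS NON BORNÉES ET ÉCHANTILLONS MARKOVIENS

ABSTRACT. – For an independent sample and a family of sets of VC dimension $V$, Vayatis bounded the probability of a uniform deviation $\varepsilon$ by $Kn^{3V+21}e^{-n\Lambda(\varepsilon)}$, where $\Lambda$ is the exact large deviation rate. He asked whether the degree can be lowered to $V-1/2$, and whether such bounds hold for functions. We answer both questions with one inequality, whose polynomial factor is $(Kn\varepsilon^2/V)^V(n\varepsilon^2)^{-1/2}$. It holds for unbounded functions under a one-sided Cramér condition, in particular for nonnegative losses with a square integrable envelope. The sample may be any Markov chain whose transition density is bounded above and below. The polynomial factor is optimal up to the value of $K$, and the order of the exponential moment cannot be lowered.

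MSC: 60E15; 60F10; 60J05

RÉSUMÉ. – Nous établissons une borne de Vapnik–Chervonenkis qui associe le taux exact de grandes déviations au degré polynomial optimal $V-1/2$. Elle s'applique à des fonctions non bornées, sous une condition de Cramér unilatérale, et aux chaînes de Markov dont la densité de transition est majorée et minorée. Ceci répond à deux questions de Vayatis.

## 1. Introduction and motivations

Let $X_1,X_2,\dots$ be a stationary sequence in a Polish space $\mathcal X$, with marginal law $\mu$, and let $\mu_n$ be the empirical measure of its first $n$ terms. Given a countable class $\mathcal F$ of integrable functions, we study the tail
$$\rho(\mathcal F,n,\varepsilon)=\Pr\Big\{\sup_{f\in\mathcal F}(\mu_nf-\mu f)>\varepsilon\Big\}.$$
For a countable family $\Gamma$ of sets, we take for $\mathcal F$ the indicators of these sets and of their complements. This gives the two-sided tail $\rho(\Gamma,n,\varepsilon)=\Pr\{\sup_{C\in\Gamma}|\mu_n(C)-\mu(C)|>\varepsilon\}$.

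Since the work of Vapnik and Chervonenkis [20], much effort has gone into estimates of the form
$$\rho\le K(n\varepsilon^2)^\tau\exp\{-n\phi(\varepsilon)\}.\tag{1}$$
For independent samples and VC dimension $V$, the results fall into three groups, according to what $\phi$ retains of $\mu$.

(1) *Universal rate.* Talagrand [18] obtained $\phi(\varepsilon)=2\varepsilon^2$, with $\tau=V-1/2$ for sets and $\tau=V$ for functions with values in $[0,1]$.

(2) *Rates governed by the variance.* These go back to Alexander [2] and Massart [14]. They also follow from concentration inequalities, such as those of Klein and Rio [11] or, for unbounded functions and Markov chains, Adamczak [1].

(3) *Exact rate.* Wu [23] identified it on the logarithmic scale. Following his work with Azencott [22], Vayatis [21, Theorem 2.1] proved for sets and small $\varepsilon$ that
$$\rho(\Gamma,n,\varepsilon)\le Kn^{3V+21}\exp\{-n\Lambda(\varepsilon)\},\tag{2}$$
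where $\Lambda(\varepsilon)$ is the smallest Chernoff exponent of a set of $\Gamma$.

Section 6 of [21] asks for the exact rate together with $\tau=V-1/2$, recalling Talagrand's suggestion that his method could yield distribution-dependent bounds. It also asks for a functional version.

Recent work has pursued other aims. Iosevich, Vagharshakyan and Wyman [9] refine the universal bound by a normal approximation. Portier [16] proves explicit Bernstein-type bounds for VC-subgraph classes. Alon, Hanneke, Moran and Waknine [3] determine the sample complexity of bounded classes up to a constant factor. None of these bounds has the exact rate at a fixed $\varepsilon$. Comparisons with the Gaussian tail, as in [12], concern $\varepsilon\sqrt n=O(n^{1/6})$. The asymptotic formulas of [5,15] concern nearly Gaussian fields with a regular local structure.

The purpose of this paper is to prove (1) with the exact rate and $\tau=V-1/2$, from the central limit scale up to fixed $\varepsilon$, assuming neither boundedness nor independence.

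*Remark 1.1.* – The large degree in (2) comes mainly from a ghost sample of size $n^3$. We use an auxiliary sample of size $O(n)$ in a different way. We change measure first, which extracts the exact exponential factor. We then simulate all the tilted laws, exactly, by selecting points from this one auxiliary sample. Chaining is applied to the selection variables.

*Remark 1.2.* – Several ingredients are borrowed. Sums of tilted probabilities like ours appear in Shtarkov's work [17] and in the likelihood ratio method of [15]. Rejection sampling from a common sample is used in [7] and, to reduce adaptive data to independent data, in [6]. Cutting a class into cells whose local complexity is controlled is Talagrand's strategy [18]. The gain of $1/2$ in the degree is the effect found by Bahadur and Ranga Rao [4].

**Notations.** We write $\|\cdot\|_\nu$ for the norm of $L_2(\nu)$, and $S(\varphi)=\sum_{i=1}^n\varphi(X_i)$. We make three assumptions.

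**(M)** The sequence $(X_i)$ is a stationary Markov chain with a transition density $P(y,z)$ with respect to $\mu$, and $a\le P\le 1/a$ for some $a>0$.

**(E)** There are a measurable $F\ge1$ and numbers $A,V\ge1$ such that $|f|\le F$ for all $f\in\mathcal F$, and the following holds. For every probability $\nu$ with $\nu(F^2)<\infty$ and every $\eta\in(0,1]$, the class $\mathcal F$ is covered by at most $(A/\eta)^{2V}$ balls of $L_2(\nu)$ of radius $\eta\|F\|_\nu$.

**(C)** There are a measurable $G\ge0$ and a number $L>0$ such that $f\le G$ for all $f\in\mathcal F$, and $\mu(F^2e^{LG})<\infty$.

Independent samples correspond to $P\equiv1$. Assumption (M) is a uniform recurrence condition of the kind studied in [10].

Haussler [8] proved that a class of $[0,1]$-valued functions whose subgraphs have VC dimension $V$ is covered by $e(V+1)(2e/\eta)^V$ balls of radius $\eta$ in $L_1$ of any probability. Apply this to the functions $(1+f/F)/2$, the probability $F^2\nu/\nu(F^2)$ and the radius $\eta^2/4$. It follows that a VC-subgraph class of dimension $V$, or a union of two such classes, satisfies (E) with $A=16$. For sets we take $F=G=1$.

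For $\lambda\ge0$, put
$$\psi_{f,n}(\lambda)=\frac1n\log\mathbb E\,e^{\lambda S(f-\mu f)},\qquad \psi_f(\lambda)=\lim_{n\to\infty}\psi_{f,n}(\lambda).$$
The limit exists (Section 3.2). For independent samples it equals $\log\mu(e^{\lambda(f-\mu f)})$.

DEFINITION 1.3. – *The exact rate and the rate with tilts at most $L$ are*
$$\Lambda(\varepsilon)=\inf_{f\in\mathcal F}\sup_{\lambda\ge0}\big(\lambda\varepsilon-\psi_f(\lambda)\big),\qquad \Lambda^L(\varepsilon)=\inf_{f\in\mathcal F}\sup_{0\le\lambda\le L}\big(\lambda\varepsilon-\psi_f(\lambda)\big).$$

Let $H(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$, with $H=\infty$ for $q\notin[0,1]$. For sets and independent samples,
$$\Lambda(\varepsilon)=\inf_{C\in\Gamma}\ H(\mu(C)+\varepsilon,\mu(C))\wedge H(\mu(C)-\varepsilon,\mu(C)),$$
which is the exponent in (2).

## 2. Main results

We assume throughout that $\sigma^2=\sup_{f\in\mathcal F}\operatorname{Var}_\mu f>0$. Unless stated otherwise, $K$ and $c$ denote positive constants which may change from line to line. They depend only on $a$, $A$, $L$, $\sigma$ and the law of $(F,G)$ under $\mu$. In particular they do not depend on $V$, $n$ or $\varepsilon$.

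THEOREM 2.1. – *Under (M), (E) and (C), for all $\varepsilon\in(0,1]$ and all $n$ with $n\varepsilon^2\ge V$,*
$$\rho(\mathcal F,n,\varepsilon)\le\frac1{\sqrt{n\varepsilon^2}}\Big(\frac{Kn\varepsilon^2}{V}\Big)^V\exp\{-n\Lambda^L(\varepsilon)\}.\tag{3}$$

For small $\varepsilon$, the range considered in (2), the restriction on the tilts has no effect.

PROPOSITION 2.2. – *Under the same assumptions, there is a constant $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$,*
$$\Lambda^L(\varepsilon)=\Lambda(\varepsilon)=-\lim_{n\to\infty}\frac1n\log\rho(\mathcal F,n,\varepsilon).$$

In the setting of [21], $\varepsilon$ does not have to be small.

COROLLARY 2.3. – *Let the sample be independent, let $\Gamma$ have VC dimension $V\ge1$, and let $\kappa>0$. There is $K=K(\sigma,\kappa)$ such that, for $\varepsilon\le\frac12-\kappa$ and $n\varepsilon^2\ge V$,*
$$\rho(\Gamma,n,\varepsilon)\le\frac1{\sqrt{n\varepsilon^2}}\Big(\frac{Kn\varepsilon^2}{V}\Big)^V\exp\{-n\Lambda(\varepsilon)\}.$$

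*Remark 2.4.* – Section 3 shows that $c\varepsilon^2\le\Lambda^L(\varepsilon)\le K\varepsilon^2$. Hence (3) is informative as soon as $\varepsilon$ is a large multiple of $\sqrt{V/n}$. Since $e^{-n\Lambda^L(\varepsilon)}\ge e^{-KV}$ when $n\varepsilon^2<V$, the factor $n^{3V+21}$ in (2) can be replaced by $(1\vee n\varepsilon^2)^{V-1/2}$ for every $n$.

*Remark 2.5.* – Let $\mathcal L$ be a VC-subgraph class of nonnegative losses with a square integrable envelope. Then $\mathcal F=-\mathcal L$ satisfies (C) with $G=0$ and any $L$. So the probability that some risk exceeds its empirical value by more than $\varepsilon$ obeys (3), with the exact rate for small $\varepsilon$. The losses need no moment beyond the second.

The next two statements show that the polynomial factor and the moment condition are sharp. In both, the sample is independent.

PROPOSITION 2.6. – *Let $\mu$ be uniform on $[0,1]$. For every $p\in(0,\frac12]$ and every integer $V\ge1$, there is a countable family $\Gamma$ of sets of mass $p$, of VC dimension $V$, such that for all $n$ and all $\varepsilon\in(0,\frac12)$,*
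$$\rho(\Gamma,n,\varepsilon)\ge\frac12\Big(\frac{pn\varepsilon^2}{4V}\Big)^V\Pr\{\mathrm{Bin}(n,p)>n(p+\varepsilon)\}.\tag{4}$$
*If $\varepsilon\le\frac12-\kappa$ and $n\varepsilon^2\ge1$, the last probability is at least $c(p,\kappa)(n\varepsilon^2)^{-1/2}e^{-n\Lambda(\varepsilon)}$.*

PROPOSITION 2.7. – *Let $0<b<\varepsilon\le1$. There is a class satisfying (E) with $V=1$, and (C) for every $L<b$, such that $\Lambda^\varepsilon(\varepsilon)=\Lambda(\varepsilon)$ and*
$$\liminf_{n\to\infty}\frac1n\log\rho(\mathcal F,n,\varepsilon)>-\Lambda(\varepsilon).$$

In this example, (C) with $L=\varepsilon$ would give the rate $\Lambda(\varepsilon)$. With moments of slightly smaller order, even the exponential rate fails.

*Remark 2.8.* – The constant in Corollary 2.3 has to depend on both parameters. For $\kappa$, take $p=1/2$ in (4) and let $\varepsilon\uparrow1/2$. Then $e^{-n\Lambda(\varepsilon)}$ and the binomial tail both tend to $2^{-n}$, so the factor $n^{-1/2}$ is lost. For $\sigma$, take a partition into $N$ sets of equal mass, fix $n$ and $\varepsilon$ with $n\varepsilon\notin\mathbb N$, and let $N\to\infty$. Then $\rho\ge N^{-\lfloor n\varepsilon\rfloor}$, while $e^{-n\Lambda(\varepsilon)}=O(N^{-n\varepsilon})$.

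Section 3 studies the tilted laws and derives Proposition 2.2 and Corollary 2.3 from the theorem. Section 4 proves an inequality for Markov chains on finite sets. Section 5 reduces Theorem 2.1 to this inequality, and Section 6 contains the examples. From now on, $x=n\varepsilon^2$.

## 3. Study of the exponential rate

### 3.1. Tilted laws

We may assume that $a<1$ and, replacing $G$ by $G\wedge F$, that $G\le F$. Define two probabilities $\nu=m_1\mu$ and $\nu_0=m_0\mu$ by
$$m_1=\frac{e^{LG}}{\mu(e^{LG})},\qquad m_0=\frac{e^{-LF}}{\mu(e^{-LF})}.$$
Both integrate $F^2$, and $\mu\le K\nu$.

Let $\mathcal U$ be the convex set of measurable functions $u$ with $-LF\le u\le LG$. It contains $\lambda f$ for $f\in\mathcal F$ and $0\le\lambda\le L$. For $u\in\mathcal U$, let $Q_u$ be the probability with density proportional to $e^{S(u)}$ with respect to the law of $(X_1,\dots,X_n)$. It is a Markov law, with transition densities
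$$q_{u,i}(y,z)=\frac{P(y,z)e^{u(z)}r_i(z)}{r_{i-1}(y)},\qquad r_n=1,\quad r_{i-1}(y)=\int P(y,z)e^{u(z)}r_i(z)\,d\mu(z).$$
For $i=1$, $P$ is replaced by $1$, so that nothing depends on $y$. All differentiations under expectations below are justified by the integrability of $S(F)^2e^{LS(G)}$.

LEMMA 3.1. – *Let $u,u'\in\mathcal U$.*

(i) *We have $a^4\le q_{u,i}(y,z)\,\mu(e^u)e^{-u(z)}\le a^{-4}$. In particular, $\alpha m_0(z)\le q_{u,i}(y,z)\le m_1(z)/\alpha$ for a constant $\alpha\in(0,1)$.*

(ii) *There is a constant $K_0$ such that $\operatorname{Var}_{Q_u}S(\varphi)\le K_0\,n\operatorname{Var}_\nu\varphi$ for all $\varphi\in L_2(\nu)$.*

(iii) *We have $|\log q_{u,i}(y,z)-\log q_{u',i}(y,z)|\le|u-u'|(z)+K\|u-u'\|_\nu$.*

(iv) *For each $v>0$ there are constants $R\ge1$ and $c(v)>0$, depending also on $v$, with the following property. If $B=\{F\le R\}$, $f\in\mathcal F$ and $\operatorname{Var}_\nu f\ge v$, then*
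$$\iint_{B\times B}(f(y)-f(z))^2\,d\nu(y)\,d\nu(z)\ge v,\qquad \operatorname{Var}_{Q_u}S(f)\ge c(v)\,n.\tag{5}$$

*Proof.* – (i) Each of the functions $z\mapsto P(y,z)$ and $z\mapsto r_i(z)$ varies by a factor at most $a^{-2}$. This gives the first claim. The second follows with $\alpha=a^4\mu(e^{-LF})/\mu(e^{LG})$.

(ii) By (i), one transition maps $\varphi$ to a function bounded by $\nu(|\varphi|)/\alpha$. Every transition dominates $a^4$ times a fixed probability, so it contracts oscillations by the factor $1-a^4$. Hence, for $l>i$,
$$\operatorname{osc}_z\ \mathbb E_{Q_u}[\varphi(X_l)\mid X_i=z]\le K(1-a^4)^{l-i-1}\nu(|\varphi|).\tag{6}$$
The marginals of $Q_u$ are at most $\nu/\alpha$. So the variance of $\varphi(X_i)$ is at most $K\|\varphi\|_\nu^2$, and its covariance with $\varphi(X_l)$ is at most $K(1-a^4)^{l-i-1}\|\varphi\|_\nu^2$. Sum these bounds, after replacing $\varphi$ by $\varphi-\nu\varphi$.

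(iii) Put $\varphi=u'-u$. The derivative of $\log q_{u+s\varphi,i}(y,z)$ in $s\in[0,1]$ is
$$\varphi(z)-\mathbb E[\varphi(X_i)\mid X_{i-1}=y]+\sum_{l>i}\Big(\mathbb E[\varphi(X_l)\mid X_i=z]-\mathbb E[\varphi(X_l)\mid X_{i-1}=y]\Big),$$
where expectations are under $Q_{u+s\varphi}$. By (i) and (6), its absolute value is at most $|\varphi(z)|+K\nu(|\varphi|)$.

(iv) Choose $R$ so that the integral of $(F(y)+F(z))^2$ outside $B\times B$, against $\nu\otimes\nu$, is at most $v$. The integral of $(f(y)-f(z))^2$ over the whole space is $2\operatorname{Var}_\nu f\ge 2v$, so the first inequality follows.

Under $Q_u$, the odd coordinates are independent given the even ones. Each has a conditional $\mu$-density at least $a^4e^u/\mu(e^u)$. On $B$, this is at least a constant multiple of $m_1$. By the first inequality, each odd term of $S(f)$ has conditional variance bounded below by a positive constant. This proves the second inequality. □

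### 3.2. Choice of the tilts

Put $Z_n=e^{n\psi_{f,n}(\lambda)}$. By (M), $aZ_nZ_m\le Z_{n+m}\le Z_nZ_m/a$. So the $Z_n$ are all infinite or all finite. In the second case, which includes $\lambda\le L$, the sequence $\log(Z_n/a)$ is subadditive and $\log(aZ_n)$ is superadditive. Thus $\psi_f$ exists and
$$n\,|\psi_{f,n}(\lambda)-\psi_f(\lambda)|\le\log(1/a),\qquad 0\le\lambda\le L.\tag{7}$$

We have $\psi_{f,n}(0)=\psi_{f,n}'(0)=0$ and $n\psi_{f,n}''(\lambda)=\operatorname{Var}_{Q_{\lambda f}}S(f)$. Fix $f_0\in\mathcal F$ with $\operatorname{Var}_\mu f_0\ge\sigma^2/2$. Then $\operatorname{Var}_\nu f_0\ge v_0:=\sigma^2/(2\mu(e^{LG}))$. Set
$$v=v_0\wedge\frac{c(v_0)}{2K_0},\qquad\mathcal F_+=\{f\in\mathcal F:\operatorname{Var}_\nu f\ge v\},\qquad\mathcal F_-=\mathcal F\setminus\mathcal F_+.$$
From now on $R$ and $B$ are those associated with this $v$. By Lemma 3.1, on $[0,L]$,
$$\psi''_{f,n}\le K\ \ (f\in\mathcal F),\qquad\psi''_{f,n}\ge c(v)\ \ (f\in\mathcal F_+),\qquad\psi_{f,n}(\lambda)\le\psi_{f_0,n}(\lambda)-c\lambda^2\ \ (f\in\mathcal F_-).\tag{8}$$
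In particular, $c\varepsilon^2\le\Lambda^L(\varepsilon)\le K\varepsilon^2$ for $\varepsilon\le1$.

For $f\in\mathcal F_+$, let $\lambda_f$ maximize $\lambda\varepsilon-\psi_{f,n}(\lambda)$ over $[0,L]$. For $f\in\mathcal F_-$, let $\lambda_f=\lambda_{f_0}$. Put $t_f=n(\lambda_f\varepsilon-\psi_{f,n}(\lambda_f))$.

LEMMA 3.2. – *Let $\varepsilon\le1$. Then $c\varepsilon\le\lambda_f\le K\varepsilon$ and*
$$t_f\ge n\Lambda^L(\varepsilon)-\log(1/a)+cx\,\mathbf 1_{\{f\in\mathcal F_-\}}.\tag{9}$$
*If $f,g$ are both in $\mathcal F_+$ or both in $\mathcal F_-$, then $|\lambda_f-\lambda_g|\le K\varepsilon\|f-g\|_\nu$.*

*Proof.* – The first two claims follow from (7) and (8). The last is trivial on $\mathcal F_-$, so let $f,g\in\mathcal F_+$.

The derivative of $\mathbb E_{Q_u}S(\varphi)$ in the direction $u'-u$ is the covariance of $S(\varphi)$ and $S(u'-u)$. Lemma 3.1(ii) therefore gives, for $|\varphi|\le2F$,
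$$|(Q_u-Q_{u'})S(\varphi)|\le K_0n\|u-u'\|_\nu\|\varphi\|_\nu.$$
Moreover,
$$n(\psi'_{f,n}-\psi'_{g,n})(\lambda)=(Q_{\lambda f}-Q_0)S(f-g)+(Q_{\lambda f}-Q_{\lambda g})S(g).$$
Hence $|\psi'_{f,n}(\lambda)-\psi'_{g,n}(\lambda)|\le K\lambda\|f-g\|_\nu$.

Adding the first-order optimality conditions of $\lambda_f$ and $\lambda_g$ gives $(\psi'_{f,n}(\lambda_f)-\psi'_{g,n}(\lambda_g))(\lambda_f-\lambda_g)\le0$. With (8), this yields
$$c(v)|\lambda_f-\lambda_g|\le|\psi'_{f,n}(\lambda_g)-\psi'_{g,n}(\lambda_g)|\le K\varepsilon\|f-g\|_\nu.\qquad\square$$

### 3.3. Proof of Proposition 2.2

Let $\varepsilon\le\varepsilon_0=1\wedge(c(v)L/4)$. For $f\in\mathcal F_+$, the concave function $\lambda\varepsilon-\psi_f(\lambda)$ vanishes at $0$ and is negative at $L$. Its supremum is therefore reached in $[0,L]$. For $f\in\mathcal F_-$, we have $\psi_f\le\psi_{f_0}$ on $[0,L]$. So both infima in Definition 1.3 may be restricted to $\mathcal F_+$, and they are equal.

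Theorem 2.1 gives the upper bound on $\frac1n\log\rho$. For the lower bound, fix $f\in\mathcal F_+$. We have $\lambda_f\le L/4$ and $\psi'_{f,n}(\lambda_f)=\varepsilon$. Put $\lambda=\lambda_f+K_1/\sqrt n$, which is at most $L$ for large $n$. Under $Q_{\lambda f}$, the variable $S(f-\mu f)-n\varepsilon$ has mean between $cK_1\sqrt n$ and $KK_1\sqrt n$, and variance at most $Kn$. For a suitable constant $K_1$, it lies in $(0,K\sqrt n]$ with probability at least $1/2$. Changing measure back gives $\rho\ge\frac12\exp\{-t_f-K\sqrt n\}$. We conclude by using (7) and optimizing over $f$. □

### 3.4. Proof of Corollary 2.3

It is enough to find $L=L(\sigma,\kappa)$ with $\Lambda^L(\varepsilon)=\Lambda(\varepsilon)$. Write $\psi_q$ for the function $\psi$ of a set of mass $q$. Then
$$\psi_q''(\lambda)=h\Big(\lambda+\log\frac q{1-q}\Big),\qquad h(s)=\frac{e^s}{(1+e^s)^2}.$$
The function $h$ is even and decreasing on $\mathbb R_+$, and $|(\log h)'|\le1$. It follows that $\psi_q\le\psi_{1-q}$ on $\mathbb R_+$ for $q\ge\frac12$, so only masses $q\le\frac12$ matter in both infima. It also follows that $e^{-\lambda}\le\psi_q''(\lambda)/(q(1-q))\le e^\lambda$.

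For $0<q\le\frac12$, the optimal tilt is
$$\log\frac{(q+\varepsilon)(1-q)}{q(1-q-\varepsilon)}\le\log\frac1{q\kappa}.$$
Choose a mass $q_1\le\frac12$ occurring in the class with $q_1(1-q_1)\ge\sigma^2/2$. Its optimal tilt is at most $L_1=\log(2/(\sigma^2\kappa))$. Put $q_0=e^{-2L_1}\sigma^2/2$ and $L=\log(1/(q_0\kappa))\ge L_1$.

For $q\ge q_0$, the restriction $\lambda\le L$ has no effect. For $q<q_0$, we have $\psi_q\le\psi_{q_1}$ on $[0,L_1]$, so the restricted rate of $q$ is at least $H(q_1+\varepsilon,q_1)\ge\Lambda(\varepsilon)$. □

## 4. Approximation method

Let $E_1,\dots,E_n$ and $T$ be finite sets. For $f\in T$, let $\Pi_f$ be the law of a Markov chain $J=(J_1,\dots,J_n)\in\prod_iE_i$ with positive transition probabilities $\pi_{f,i}(j',j)$. For $i=1$ they do not depend on $j'$. Consider scores
$$U_f(J)=\beta_f+\sum_{i=1}^ns_{f,i}(J_i),$$
where the real numbers $\beta_f$ are *arbitrary*. Let $f^*=f^*(J)$ be any maximizer of $U_f(J)$ over $T$. Put $\chi(z)=e^{-z}\mathbf 1_{\{z>0\}}$ and
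$$\delta_i(f,g)=\max|\log\pi_{f,i}-\log\pi_{g,i}|+\max|s_{f,i}-s_{g,i}|,\qquad d(f,g)^2=\sum_i\delta_i(f,g)^2.$$

PROPOSITION 4.1. – *Let $c_1\in(0,1)$, $V\ge1$, $D\ge\sqrt V$ and $w\ge0$. Assume the following.*

(a) *$\pi_{f,i}(j',j)\ge c_1\pi_{f,i}(j'',j)$ for all $f,i,j,j',j''$.*

(b) *For $0<\eta\le D$, the space $(T,d)$ has an $\eta$-net of at most $(D/\eta)^{2V}$ points.*

(c) *There is a set $I$ of odd indices such that, for every $f$, we have $\pi_{f,i}\ge c_1$ and $|s_{f,i}|\le1/c_1$ for $i\in I$, and $\sum_{i\in I}(\operatorname{osc}s_{f,i})^2\ge w$.*

*Then, with $K$ depending only on $c_1$,*
$$\sum_J\Pi_{f^*}(J)\,\chi(U_{f^*}(J))\le\frac1{\sqrt{1+w}}\Big(\frac{KD^2}V\Big)^V.\tag{10}$$

The rest of this section is the proof. Its constants depend only on $c_1$.

### 4.1. Cells

Put $N_0=(D^2/V)^V$ and $\eta_l=2^{-l}\sqrt V$. For $l\ge0$, choose an $\eta_l$-net $T_l\subset T$ with $|T_l|\le N_04^{lV}$. Stop at a level $l\ge1$ where this bound exceeds $|T|$, and take $T_l=T$ there. Link each point of $T_l$ to a nearest point of $T_{l-1}$.

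This defines a forest with roots in $T_0$. For a root $g$, let $\mathcal C_g$ be the set of its descendants at the last level, and let $n_l(g)$ be the number of its descendants at level $l$. The nonempty cells $\mathcal C_g$ partition $T$. Put $M_g=1+\sum_{l\ge1}8^{-lV}n_l(g)$. Then
$$n_l(g)\le8^{lV}M_g,\qquad\sum_{g\in T_0}M_g\le2N_0.\tag{11}$$

Fix a root $g$ with a nonempty cell, and write $\mathbb E_g$ for expectation under $\Pi_g$. Let $m$ be the first index at which the partial sums of $\sum_{i\in I}(\operatorname{osc}s_{g,i})^2$ reach half of the total. Put
$$I_1=I\cap(m,n],\qquad I_2=I\cap[1,m).$$
By (c), the sum over each of $I_1$ and $I_2$ is at least $w/2-K$.

### 4.2. Chaining inside a cell

For $f\in T$, consider the two sums
$$\sum_{i\le m}\log\frac{\pi_{f,i}}{\pi_{g,i}}(J_{i-1},J_i),\qquad\sum_{i\le m}(s_{f,i}-s_{g,i})(J_i),$$
and center them under $\Pi_g$. Let $W_1$ be the largest absolute value of these centered sums as $f$ ranges over $\mathcal C_g$. Define $W_2$ in the same way with the sums over $i>m$. Then $W_r$ does not depend on the coordinates in $I_r$, for $r=1,2$. We claim that
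$$\mathbb E_ge^{6W_r}\le K^VM_g.\tag{12}$$

We use the concentration of contracting Markov chains (see [13]), in a form that is quickly proved. Suppose that changing $J_i$ alone changes a function $\Psi(J)$ by at most $\gamma_i$. By (a), two copies of the chain started at time $i$ can be coupled so that they differ at time $l$ with probability at most $(1-c_1)^{l-i}$. So the $i$th martingale difference of $\Psi$ is bounded by $\sum_{l\ge i}(1-c_1)^{l-i}\gamma_l$. By Young's inequality, the squares of these bounds sum to at most $c_1^{-2}\sum_i\gamma_i^2$. Azuma's inequality gives
$$\Pi_g\{|\Psi-\mathbb E_g\Psi|>s\}\le2\exp\Big\{-\frac{c_1^2s^2}{2\sum_i\gamma_i^2}\Big\}.$$

For the increment of any of our four sums between $f$ and $f'$, we may take $\gamma_i=2\delta_i(f,f')+2\delta_{i+1}(f,f')$, with $\delta_{n+1}=0$. Thus $\sum_i\gamma_i^2\le16\,d(f,f')^2$.

Let $z\ge0$. By (11) and a union bound, with probability at least $1-e^{-z}$, for every $l$ the centered increments along all links of level $l$ below $g$ are at most
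$$K\eta_{l-1}\sqrt{\log(8\cdot8^{lV}M_g)+l+z}$$
in absolute value. On this event, summing over $l$ gives
$$6W_r\le K\sqrt{V(V+\log M_g+z)}\le K'V+\tfrac12(\log M_g+z).$$
Integrating in $z$ proves (12).

### 4.3. Conditioning

Put $W=2\max(W_1,W_2)$ and
$$\Theta=U_g-\mathbb E_gU_g+\max_{f\in\mathcal C_g}\mathbb E_gU_f.$$
Since $\mathbb E_g\log(\Pi_f/\Pi_g)\le0$, we have $\Pi_f(J)\le e^W\Pi_g(J)$ for every $f\in\mathcal C_g$.

If $f^*\in\mathcal C_g$, then $U_{f^*}=\max_{f\in\mathcal C_g}U_f$, and so $|U_{f^*}-\Theta|\le W$. This is why no assumption on the $\beta_f$ is needed. It implies that $\chi(U_{f^*})\le e^{2W}\chi(\Theta+W)$. Therefore
$$\sum_{J:\,f^*\in\mathcal C_g}\Pi_{f^*}(J)\chi(U_{f^*}(J))\le\mathbb E_g\big[e^{3W}\chi(\Theta+W)\big]\le\sum_{r=1}^2\mathbb E_g\big[e^{6W_r}\chi(\Theta+2W_r)\big].\tag{13}$$

In the $r$th term, condition on all coordinates outside $I_r$. This fixes $W_r$. No two indices of $I_r$ are adjacent, so the remaining coordinates are conditionally independent. The conditional probability of $J_i=j$ is proportional to $\pi_{g,i}(J_{i-1},j)\,\pi_{g,i+1}(j,J_{i+1})$, where the second factor is absent if $i=n$. By (a) and (c), this probability is at least $c_1^2$.

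Conditionally, $\Theta+2W_r$ is thus a constant plus a sum of independent variables bounded by $1/c_1$, with total variance at least $c_1^4(w/2-K)$. By the Berry–Esseen theorem, it falls in any given interval of length one with probability at most $K/\sqrt{1+w}$. For bounded $w$ this estimate is trivial. Since $\chi\le\sum_{l\ge0}e^{-l}\mathbf 1_{(l,l+1]}$, the conditional mean of $\chi(\Theta+2W_r)$ is also at most $K/\sqrt{1+w}$.

By (12), the right side of (13) is at most $K^VM_g/\sqrt{1+w}$. Summing over $g$ and using (11) gives (10). □

## 5. Selection method

We now prove Theorem 2.1. Note that $n\ge x\ge V$. By a union bound and monotone convergence, it suffices to treat a finite set $T$ contained in $\mathcal F_+$ or in $\mathcal F_-$. We abbreviate $Q_{\lambda_ff}$ to $Q_f$, and $q_{\lambda_ff,i}$ to $q_{f,i}$.

### 5.1. Change of measure

Put $U_f=\lambda_f(S(f)-n\mu f-n\varepsilon)$. The density of $Q_f$ with respect to the law of the sample is $e^{U_f+t_f}$. Let $f^*$ be the first maximizer of $U_f$ in a fixed ordering of $T$, and let $t=\min_{f\in T}t_f$. Then
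$$\rho(T,n,\varepsilon)=\sum_{f\in T}\Pr\{f^*=f,\ U_f>0\}\le e^{-t}\sum_{f\in T}\mathbb E_{Q_f}\big[\chi(U_f)\mathbf 1_{\{f^*=f\}}\big].\tag{14}$$

### 5.2. One auxiliary sample for all tilted laws

Put $\theta=\alpha/4$, and choose a constant integer $k\ge2$ such that $\gamma:=(1-\theta)^k\le\alpha/2$. Let $Y=(Y_{ij})$, for $1\le i\le n$ and $0\le j\le k$, be an array of independent points. The points $Y_{i0}$ have law $\nu_0$ and the others have law $\nu$. This array does not depend on $f$.

Define
$$b_{f,i}(y,z)=\frac{\theta}{1-\gamma}\cdot\frac{q_{f,i}(y,z)-\gamma m_0(z)}{m_1(z)}.$$
By Lemma 3.1(i), $\gamma m_0\le q_{f,i}/2$. Hence
$$\frac{\theta q_{f,i}}{2m_1}\le b_{f,i}\le\frac{2\theta q_{f,i}}{m_1}\le\frac12,\qquad\int b_{f,i}(y,z)\,d\nu(z)=\theta.\tag{15}$$

We select an index $J_i$ in each row, successively. Let $y$ be the point selected in row $i-1$. Examine $Y_{i1},\dots,Y_{ik}$ in order, accepting $Y_{ij}$ with probability $b_{f,i}(y,Y_{ij})$. Let $J_i$ be the first accepted index, or $0$ if none is accepted.

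Row $i$ is independent of the past. So, given the past, the selected point has $\mu$-density
$$(1-\gamma)\,\frac{b_{f,i}(y,\cdot)\,m_1}{\theta}+\gamma m_0=q_{f,i}(y,\cdot).$$
Thus $(Y_{iJ_i})_{i\le n}$ has exactly the law $Q_f$.

Given $Y$, the sequence $J$ is a Markov chain on $\{0,\dots,k\}$. Call its law $\Pi_f$. With $y=Y_{i-1,j'}$, its transitions are
$$\pi_{f,i}(j',j)=b_{f,i}(y,Y_{ij})\prod_{1\le l<j}\big(1-b_{f,i}(y,Y_{il})\big)\quad(j\ge1),\qquad\pi_{f,i}(j',0)=\prod_{l=1}^k\big(1-b_{f,i}(y,Y_{il})\big).$$
On the selected points, $U_f=\sum_is_{f,i}(J_i)$ with $s_{f,i}(j)=\lambda_f(f(Y_{ij})-\mu f-\varepsilon)$. Inequality (14) becomes
$$\rho(T,n,\varepsilon)\le e^{-t}\,\mathbb E\,\Sigma(Y),\qquad\Sigma(Y)=\sum_J\Pi_{f^*}(J)\chi(U_{f^*}(J)).\tag{16}$$

We record three properties of these chains.

First, the products in $\pi_{f,i}$ lie in $[2^{-k},1]$. By (15) and Lemma 3.1(i), $b_{f,i}(y,z)\ge\frac14a^8\,b_{f,i}(y',z)$. So condition (a) of Proposition 4.1 holds with a constant $c_1$.

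Second, let $I$ be the set of odd $i$ such that all points of row $i$ lie in $B$. For $z\in B$, we have $b_{f,i}(y,z)\ge\theta\alpha m_0(z)/(2m_1(z))\ge c$. After decreasing $c_1$, condition (c) therefore holds with
$$w=\min_{f\in T}\lambda_f^2\sum_{i\in I}\big(f(Y_{i1})-f(Y_{i2})\big)^2.\tag{17}$$

Third, on the range $q\ge2\gamma m_0$, the quantity $\log(q-\gamma m_0)$ is a $2$-Lipschitz function of $\log q$. On the range $b\le\frac12$, the quantity $\log(1-b)$ is a $1$-Lipschitz function of $\log b$. Lemma 3.2 gives $|\lambda_ff-\lambda_gg|\le K\varepsilon(|f-g|+F\|f-g\|_\nu)$. Combining these facts with Lemma 3.1(iii), $\mu\le K\nu$ and $F\ge1$, we obtain
$$\delta_i(f,g)^2\le K\varepsilon^2\Big(\sum_{j=0}^k(f-g)^2(Y_{ij})+\Phi_i\|f-g\|_\nu^2\Big),\qquad\Phi_i=\sum_{j=0}^kF^2(Y_{ij}).\tag{18}$$

### 5.3. Rows with a large envelope

A direct use of (18) would require $V$ moments of $\Phi_i$, and we have only one. We avoid this by freezing a few rows.

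Call row $i$ *exceptional* if $\Phi_i>(k+1)R^2n/V$, and *ordinary* otherwise. The rows of $I$ are ordinary, because $n\ge V$. Let $N$ be the number of exceptional rows, and put $\Xi=n^{-1}\sum_{i\text{ ordinary}}\Phi_i$.

Split $\Sigma(Y)$ according to the values of $J$ on the exceptional rows. This gives $(k+1)^N$ partial sums. In each of them, make three changes at every exceptional row:

- reduce the state space to the prescribed value;
- replace the transition probability into this value by $1$;
- move the score of the row into the constant $\beta_f$.

These changes increase $\Pi_f(J)$ and leave $U_f(J)$ unchanged. The new $\Pi_f$ are Markov laws satisfying (a) and (c), and now $\delta_i=0$ on the exceptional rows.

To check (b), consider the finite measure
$$\omega=\sum_{i\text{ ordinary}}\sum_{j=0}^k\delta_{Y_{ij}}+n(1+\Xi)\,\nu.$$
By (18), $d(f,g)^2\le K\varepsilon^2\omega((f-g)^2)$. Also $\omega(F^2)\le Kn(1+\Xi)$. Apply (E) to the normalization of $\omega$, doubling the radii to bring the centers into $T$. Since the diameter of $T$ is at most $K\sqrt{x(1+\Xi)}$, we get (b) with $D^2=Kx(1+\Xi)\ge V$.

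Proposition 4.1, applied to each partial sum, gives
$$\Sigma(Y)\le\Big(\frac{Kx}V\Big)^V\frac{Z}{\sqrt{1+w}},\qquad Z=(k+1)^N(1+\Xi)^V.\tag{19}$$

Put $\xi_i=1\wedge(V\Phi_i/n)$. On exceptional rows $\xi_i=1$, and on ordinary rows $V\Phi_i/n\le K\xi_i$. Thus $Z\le\exp(K\sum_i\xi_i)$. The $\xi_i$ are independent, lie in $[0,1]$, and have mean at most $KV/n$. Hence
$$\mathbb EZ^2\le(1+KV/n)^n\le e^{KV}.\tag{20}$$

### 5.4. End of the proof

If $T\subset\mathcal F_-$, we use only $w\ge0$. By (9), (16), (19) and (20),
$$\rho(T,n,\varepsilon)\le(Kx/V)^Ve^{-cx}e^{-n\Lambda^L(\varepsilon)}.$$
This suffices, since $e^{-cx}\le Kx^{-1/2}$.

Now let $T\subset\mathcal F_+$. For a row $y=(y_0,\dots,y_k)$, put
$$h_f(y)=\mathbf 1_{B^{k+1}}(y)\,(f(y_1)-f(y_2))^2.$$
These functions are bounded by $4R^2$. By (5), their means are at least $c_2:=\nu_0(B)\,\nu(B)^{k-2}\,v>0$. Moreover,
$$|h_f-h_g|\le4R\,\mathbf 1_{B^{k+1}}\,\big(|f-g|(y_1)+|f-g|(y_2)\big).$$
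Applying (E) to measures supported by $B$, we see that the class $\{h_f\}$ has $L_2$ covering numbers at most $(K/\eta)^{2V}$, $\eta\le 1$, under every probability.

The $L_2$ norm of the supremum of a normalized empirical process over a bounded class is at most a universal constant times the envelope times the uniform entropy integral [19, Theorem 2.14.1]. The rows are independent, so
$$\mathbb E\max_{f\in T}\Big|\sum_{i\text{ odd}}\big(h_f(Y_i)-\mathbb Eh_f(Y_i)\big)\Big|^2\le KVn.$$
Thus, outside an event of probability $KV/n$, all the sums in (17) are at least $c_2n/4$. In that case $w\ge cx$, by Lemma 3.2. Consequently
$$\mathbb E(1+w)^{-1}\le K/x+KV/n\le KV/x.$$
By (20) and the Cauchy–Schwarz inequality, $\mathbb E[Z(1+w)^{-1/2}]\le K^Vx^{-1/2}$. Together with (9), (16) and (19), this proves (3). □

## 6. Lower bounds

### 6.1. Proof of Proposition 2.6

Put $h=p/V$. For $s=(s_0,\dots,s_{V-1})\in[0,h]^V$, let
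$$C_s=\bigcup_{l=0}^{V-1}\,[2lh+s_l,\ 2lh+s_l+h).$$
Let $\Gamma$ consist of the $C_s$ with rational $s$. As $s_l$ increases, each point of the block $[2lh,2(l+1)h)$ changes its membership at most once. So two points of one block have at most three traces. The $V$ points $2lh+h/2$ are shattered, and the VC dimension is therefore $V$.

Let $\mathcal G=(2/x)\mathbb Z^V\cap[0,h]^V$. This grid has at least $(px/(2V))^V$ points. Put $N_s=n\mu_n(C_s)$. Almost surely, each $N_s$ with $s\in\mathcal G$ is also the count of a set of $\Gamma$.

Let $r_s$ be the number of $s'\in\mathcal G$ with $N_{s'}\ge N_s$. Ordering the counts shows that $\sum_sr_s^{-2}\le\pi^2/6<2$. With $\Omega_s=\{N_s>n(p+\varepsilon)\}$, Jensen's inequality gives
$$\rho(\Gamma,n,\varepsilon)\ge\frac12\sum_{s\in\mathcal G}\mathbb E\big[r_s^{-2}\mathbf 1_{\Omega_s}\big]\ge\frac12\sum_{s\in\mathcal G}\frac{\Pr(\Omega_s)}{\mathbb E[r_s\mid\Omega_s]^2}.\tag{21}$$

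Both $C_s\setminus C_{s'}$ and $C_{s'}\setminus C_s$ have mass $\Delta=\|s-s'\|_1$. Given $N_s=j>n(p+\varepsilon)$, the variable $N_{s'}-N_s$ is a difference of independent binomials,
$$\mathrm{Bin}\big(n-j,\Delta/(1-p)\big)-\mathrm{Bin}(j,\Delta/p).$$
The first has mean at most $n\Delta(1-\varepsilon)$, and the second has mean at least $n\Delta(1+\varepsilon)$. For $z\ge1$, the probability that the difference is nonnegative is at most
$$\exp\big\{n\Delta\big[(1-\varepsilon)(z-1)+(1+\varepsilon)(z^{-1}-1)\big]\big\}.$$
For $z^2=(1+\varepsilon)/(1-\varepsilon)$, this equals $\exp\{-n\Delta(\sqrt{1+\varepsilon}-\sqrt{1-\varepsilon})^2\}\le e^{-x\Delta}$. Hence
$$\mathbb E[r_s\mid\Omega_s]\le\Big(\sum_{l\in\mathbb Z}e^{-2|l|}\Big)^V\le2^{V/2},$$
and (21) gives (4).

For the last claim, note that $\Lambda(\varepsilon)=H(p+\varepsilon,p)$ by Section 3.4. If $n<4/\kappa^2$, the binomial tail is at least $p^n\ge c(p,\kappa)$, which suffices.

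Otherwise, consider the integers $j$ with $0<j-n(p+\varepsilon)\le1/\varepsilon$. There are at least $1/(2\varepsilon)$ of them. Since $1/(n\varepsilon)\le\varepsilon\wedge n^{-1/2}$, they satisfy $j/n\le(p+2\varepsilon)\wedge(1-\kappa/2)$. On this range $\partial_qH(q,p)\le K(p,\kappa)\,\varepsilon$, so $nH(j/n,p)\le n\Lambda(\varepsilon)+K(p,\kappa)$. It remains to sum over these $j$ the standard estimate
$$\Pr\{\mathrm{Bin}(n,p)=j\}\ge(2n)^{-1/2}e^{-nH(j/n,p)}.\qquad\square$$

### 6.2. Proof of Proposition 2.7

Let $X=(\zeta,\omega)$, where $\zeta$ is standard normal and $\omega$ is independent and uniform on $[0,1)$. Put $\eta_0=(\varepsilon-b)^2/4$. Partition $[0,1)$ into intervals $A_m$, $m\ge1$, of lengths $(e^b-1)e^{-bm}$. Cut each $A_m$ into finitely many intervals $C$ of length $|C|\le\eta_0e^{-m}$.

Let $\mathcal F$ consist of $\zeta$ and of all the functions $\zeta+m\mathbf 1_C(\omega)$, where $C$ is a piece of $A_m$. Take $F=G=|\zeta|+\sum_mm\mathbf 1_{A_m}(\omega)$.

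Condition (C) holds for every $L<b$. The functions $m\mathbf 1_C$ have disjoint supports. So, in any $L_2(\nu)$, at most $\eta^{-2}$ members of $\mathcal F$ are farther than $\eta\|F\|_\nu$ from $\zeta$. This gives (E) with $V=1$ and $A=2$.

For every $f$ we have $\psi_f'(\lambda)\ge\lambda$. So all optimal tilts are at most $\varepsilon$, and $\Lambda^\varepsilon(\varepsilon)=\Lambda(\varepsilon)$. Also $\psi_f(\varepsilon)\le\varepsilon^2/2+\eta_0$, so that $\Lambda(\varepsilon)\ge\varepsilon^2/2-\eta_0$.

Now take $m=\lceil n(\varepsilon-b)\rceil+1$, with $n$ so large that $nme^{-m}<1$. Suppose that $\omega_1\in A_m$ and $\sum_i\zeta_i\ge nb$. The function $f$ whose piece $C$ contains $\omega_1$ then satisfies
$$S(f-\mu f)\ge nb+m-nm|C|>n\varepsilon.$$
The two events are independent. Therefore
$$\liminf_{n\to\infty}\frac1n\log\rho\ge-b(\varepsilon-b)-\frac{b^2}2=-\frac{\varepsilon^2}2+2\eta_0\ge-\Lambda(\varepsilon)+\eta_0.\qquad\square$$

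## 7. Open issues

Theorem 2.1 and Proposition 2.6 determine the worst-case capacity term up to a factor $K^V$. Three questions remain.

- We have not optimized $K$. Its best dependence on $\sigma$ and $a$ is not determined here.
- Assumption (M) lets us simulate each transition from a bounded number of candidates. We do not know whether the degree $V-1/2$ persists when only an iterate of the kernel has a density bounded above and below.
- For a particular class and distribution, the degree can be smaller than $V-1/2$, as the simulations reported in [21] indicate for halfspaces. It would be useful to compute it at fixed $\varepsilon$ for the usual loss classes.
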